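# The hemisphere condition is sharp for distance-weighted synchronization of $d+2$ or more agents on $\mathbb S^{d-1}$ under directed switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves a converse to the hemisphere theorem for continuous-time consensus on the unit sphere in $\mathbb R^d$, $d\ge2$. The agents move toward their neighbors with gains that are Lipschitz functions of the distance, positive at positive distances. Under uniformly quasi-strongly connected switching graphs, they are known to synchronize from any open hemisphere. We show that, for $n\ge d+2$ agents and every choice of gains, almost every other configuration lies on a periodic solution that is exponentially stable up to rotations, for a suitable periodic and uniformly strongly connected directed graph. The graph, including its period and dwell time, depends on the gains and the configuration. Hence no protocol in the class converges almost globally under all such graphs. The number $d+2$ is optimal: for $n\le d+1$ and constant gains, no such stable solution exists outside consensus. In that case we also prove almost global consensus under every uniformly quasi-strongly connected graph if $d\le3$, and under every uniformly strongly connected graph if $d=4$.

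## 1 Introduction

We study $n$ agents on $\mathbb S^{d-1}$ that seek agreement by moving toward the agents they currently observe. The observation graph is directed and switches over time. The designer may choose a distance-dependent gain for each ordered pair of agents.

Thunberg et al. (2018) proved that all these protocols reach consensus from an open hemisphere when the graph is uniformly quasi-strongly connected. They lifted the states to $\mathbb R^d$, and proposed a path to almost global convergence: show that the origin of the lifted system attracts only a set of measure zero. The question addressed here is whether any choice of gains achieves this.

For fixed undirected graphs the outlook is good. Consensus is almost global for $d\ge3$ under conditions on the gains (Markdahl et al. 2018; Criscitiello et al. 2024). On multiply connected manifolds the standard gradient protocol can fail (Markdahl 2018). On the circle and on $\mathsf{SO}(3)$, however, it can be repaired by reshaping the gains (Sarlette and Sepulchre 2009b; Tron et al. 2012). A counterexample for one choice of gains therefore does not settle the question.

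For directed graphs, periodic motions on the circle are classical (Sarlette and Sepulchre 2009b). The closest recent work is by Sidorenko and Thunberg (2026b). They consider a discrete-time algorithm with constant weights on a fixed directed graph, and find attracting rotations for $d=2$, $n\ge3$ and for $d=3$, $n\ge6$. They leave $d>3$ open. Our setting differs from theirs in that time is continuous and the graph switches. In this setting we treat all gains and all dimensions, and find the least number of agents for which no choice of gains can exclude stable periodic failures.

The results are as follows.

- **At least $d+2$ agents.** For every choice of gains, almost every configuration not contained in an open hemisphere can be stabilized, up to rotations, by some periodic and uniformly strongly connected graph (Theorem 3). The origin of the lifted system then attracts an open set.
- **At most $d+1$ agents.** For constant gains and any uniformly quasi-strongly connected graph, almost every solution approaches the set of hemisphere configurations. Consensus is almost global if $d\le3$, and also if $d=4$ and the graph is uniformly strongly connected (Theorem 2).

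On $\mathbb S^2$, for example, the classical protocol synchronizes four agents almost globally under every uniformly quasi-strongly connected graph, and no protocol in the class does so for five.

The positive result uses a linear form of the lifting together with growth of volume, in the spirit of Rantzer (2001). The negative result uses a spare agent. If $n-1$ agents surround the origin, switching alone can steer the remaining agent anywhere. On its way it picks up information about small displacements of the others. At the antipode of another agent, it can amplify this information and pass it on without changing the unperturbed configuration. A schedule fixed in advance can thus act as a stabilizing feedback.

## 2 Preliminaries

Throughout, $n,d\ge2$. The state is $x=(x_1,\dots,x_n)\in(\mathbb S^{d-1})^n$, and "almost every" refers to the uniform probability measure on this space. The consensus set and the hemisphere set are
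$$\mathcal A=\{x:x_1=\dots=x_n\},\qquad \mathcal H=\{x:\text{there is } e \text{ with } e^Tx_i>0\text{ for all }i\}.$$
By separation, $x\notin\mathcal H$ if and only if the convex hull of the $x_i$'s contains $0$.

A time-varying graph $\mathcal G(t)$ is given by piecewise constant, right-continuous neighborhoods $\mathcal N_i(t)\subset\{1,\dots,n\}\setminus\{i\}$. Consecutive switches of a neighborhood are more than some dwell time $\tau_D>0$ apart. If $j\in\mathcal N_i(t)$, we say that the edge $(i,j)$ is active, or that $i$ *follows* $j$.

A node is a *root* if every other node has a directed path to it. The graph $\mathcal G(t)$ is *uniformly quasi-strongly connected* if, for some $T$, its union over every interval $[t,t+T)$ has a root. It is *uniformly strongly connected* if, for some $T$, all nodes are roots of all these unions.

The protocol is
$$\dot x_i=(I-x_ix_i^T)\sum_{j\in\mathcal N_i(t)}f_{ij}(\|x_j-x_i\|)\,x_j. \tag{1}$$
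The *gains* $f_{ij}$ are always assumed Lipschitz on $[0,2]$ and positive on $(0,2]$. The lifted system is
$$\dot z_i=\sum_{j\in\mathcal N_i(t)}f_{ij}(\|x_j-x_i\|)\frac{\|z_i\|}{\|z_j\|}(z_j-z_i),\qquad x_i=\frac{z_i}{\|z_i\|}. \tag{2}$$

We use two results of Thunberg et al. (2018). First, solutions of (2) with nonzero initial vectors exist and remain nonzero for all $t\ge0$, and their projections solve (1). Second, the *hemisphere theorem* states that if $\mathcal G(t)$ is uniformly quasi-strongly connected, every solution of (1) that enters $\mathcal H$ converges to a point of $\mathcal A$.

Consensus is *almost global* if almost every solution converges to $\mathcal A$. A *trap* is a set of initial states of positive measure whose solutions keep at least some fixed positive distance from $\mathcal H$. A trap rules out almost global consensus.

The flow of (1) commutes with common rotations of the agents. Suppose $\mathcal G(t)$ is periodic, $\Psi$ is the flow over one period, and $\Psi(x^*)=x^*$. Let
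$$\mathcal O=\{(Rx_1^*,\dots,Rx_n^*):R\in\mathsf{SO}(d)\}.$$
The periodic solution through $x^*$ is *exponentially stable up to rotations* if there are $C$ and $\rho<1$ such that
$$\operatorname{dist}(\Psi^k(x),\mathcal O)\le C\rho^k\operatorname{dist}(x,\mathcal O)$$
for all $k\ge0$ and all $x$ near $\mathcal O$.

## 3 The volume method

We start with small groups of agents. In this section, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on the solution unless this is indicated.

### 3.1 The linear form of the lifting

Fix a solution of (1), and let $X$ be the $n\times d$ matrix with rows $x_i^T$. Put $a_{ij}(t)=f_{ij}(\|x_j-x_i\|)$ if $j\in\mathcal N_i(t)$, and $a_{ij}(t)=0$ otherwise. Define
$$A=[a_{ij}],\qquad \lambda_i=\sum_ja_{ij}x_i^Tx_j,\qquad M=A-\operatorname{diag}(\lambda_1,\dots,\lambda_n).$$
Let $\Phi(t,s)$ be the transition matrix of $M(t)$.

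**Proposition 1.** *The following hold for $t\ge s$.*

*(a) $X(t)=\Phi(t,s)X(s)$. If $z$ solves (2) and projects to $x$, the vector with entries $w_i=1/\|z_i\|$ satisfies $w(t)=\Phi(t,s)w(s)$.*

*(b) Entrywise, $\Phi(t,s)\ge e^{-C(t-s)}\big(I+\int_s^tA\big)$. Moreover,*
$$\sum_k\Phi_{ik}(t,s)=1+\sum_k\Phi_{ik}(t,s)\big(1-x_k(s)^Tx_i(t)\big). \tag{3}$$

*(c) Suppose the gains are constant and $\mathcal G(t)$ is uniformly quasi-strongly connected. There are $T_1,\gamma>0$, independent of $s$ and of the solution, such that some column of $\Phi(s+T_1,s)$ has all entries at least $\gamma$. Under uniform strong connectivity, this holds for every column.*

*Proof:* Equation (1) reads $\dot X=MX$. From (2) we obtain $\dot w_i=\sum_ja_{ij}(w_j-x_i^Tx_j\,w_i)$. This gives (a).

For large $C$ we have $M+CI\ge A\ge0$, so the inequality in (b) follows from the Peano–Baker series. To obtain (3), multiply $x_i(t)=\sum_k\Phi_{ik}x_k(s)$ by $x_i(t)^T$.

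Part (c) is a standard consensus argument; compare Moreau (2004). By (b) and the dwell time, the transition matrix over an interval of length $T+2\tau_D$ is at least $c(I+B)$, where $B$ is the adjacency matrix of a graph with a root. Among $n^2$ consecutive intervals, some node $r$ is a root for at least $n$. In the product of the matrices $I+B$, the support of column $r$ never shrinks. It grows in each of these $n$ intervals until it is full. Under uniform strong connectivity, any node can serve as $r$. ∎

### 3.2 At most $d+1$ agents

**Theorem 2.** *Suppose $n\le d+1$, the gains are positive constants, and $\mathcal G(t)$ is uniformly quasi-strongly connected.*

*(i) Almost every solution satisfies $\operatorname{dist}(x(t),\mathcal H)\to0$. In particular, there is no trap. If the graph is periodic, no periodic solution outside $\mathcal A$ is exponentially stable up to rotations.*

*(ii) If $d\le3$, consensus is almost global.*

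*(iii) If $d=4$ and $\mathcal G(t)$ is uniformly strongly connected, consensus is almost global.*

*Proof:* For $n\le d$, almost every state consists of linearly independent vectors and thus belongs to $\mathcal H$. Let $n=d+1$. By the hemisphere theorem, we need only consider the set $\mathcal F$ of initial states of rank $d$ whose solutions never enter $\mathcal H$.

For such a solution, $X(t)$ has rank $d$ at all times, and its left kernel is spanned by a nonnegative vector. Choose such a vector $\psi(0)$ and let $\dot\psi=-M^T\psi$. Then $\psi(t)\neq0$ and $\psi(t)^TX(t)=0$, so $\psi(t)\ge0$ by continuity. Put $\mu=\sum_i\psi_i$. (A related vanishing condition for non-consensus in discrete time is given by Sidorenko and Thunberg (2026a).)

The proof has three claims. The first says that $\psi$ decays. The second converts this decay into a constraint on the singular values $\sigma_1\ge\dots\ge\sigma_d$ of $X$. The third excludes fast convergence to a fixed great subsphere.

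**Claim 1:** *There is $\alpha>0$ such that $\mu(t)\le Ce^{-\alpha(t-s)}\mu(s)$ for $t\ge s$. Under uniform strong connectivity, also $\psi_i\ge c\mu$ for all $i$.*

We have $\psi(s)=\Phi(t,s)^T\psi(t)$, so $\mu$ is nonincreasing by (3). Let $t=s+T_1$ and let $r$ be the column in Proposition 1(c). Since $\sum_i\psi_ix_i=0$, (3) gives
$$\mu(s)\ge\mu(t)+\gamma\sum_i\psi_i(t)\big(1-x_r(s)^Tx_i(t)\big)=(1+\gamma)\mu(t).$$
In the strongly connected case, $\psi_i(s)\ge\gamma\mu(s+T_1)\ge c\mu(s)$, because $M$ is bounded.

**Claim 2:** *For almost every $x_0\in\mathcal F$ and all positive integers $t$,*
$$\prod_{k=1}^d\sigma_k(t)^{2k-d-3}\le C(x_0)e^{-\alpha t/2}. \tag{4}$$

The divergence of $y\mapsto(I-yy^T)b$ on the sphere is $-(d-1)y^Tb$. Hence the divergence of (1) is $(d-1)\operatorname{tr}M$, and the Jacobian determinant of the flow is
$$J_t=(\det\Phi(t,0))^{d-1}.$$

Define $v(X)\in\mathbb R^n$ by $v(X)^Tb=\det[X,b]$. This vector spans the left kernel of $X$, has norm $\prod_k\sigma_k$, and satisfies $v(\Phi X)=(\det\Phi)\Phi^{-T}v(X)$. By Claim 1,
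$$\det\Phi(t,0)=\frac{\|\psi(0)\|}{\|\psi(t)\|}\prod_k\frac{\sigma_k(t)}{\sigma_k(0)}\ge ce^{\alpha t}\prod_k\sigma_k(t). \tag{5}$$

For $0<\epsilon<1$, let $g(X)=\prod_k\sigma_k^{-2(d+1-k)+\epsilon}$. We show that $g$ is integrable. The ordered singular values of a standard Gaussian $(d+1)\times d$ matrix $Y$ have density proportional to
$$e^{-\sum_k\sigma_k^2/2}\prod_k\sigma_k\prod_{k<l}(\sigma_k^2-\sigma_l^2)\le e^{-\sum_k\sigma_k^2/2}\prod_k\sigma_k^{1+2(d-k)};$$
see Muirhead (1982, Section 3.2). So $g(Y)$ has finite expectation. Write $Y=DX$, where $X$ is uniform and the diagonal matrix $D$ of row norms is independent of $X$. On the event $D\le I$, which has positive probability, $g(Y)\ge g(X)$. Thus $\int g<\infty$.

A change of variables gives $\int_{\mathcal F}J_t\,g(X(t))\,dx_0\le\int g$. Multiplying by $t^{-2}$ and summing over $t$, we find that $J_t\,g(X(t))\le C(x_0)t^2$ for almost every $x_0\in\mathcal F$. Together with (5), this yields
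$$\prod_k\sigma_k(t)^{2k-d-3+\epsilon}\le C(x_0)\,t^2e^{-(d-1)\alpha t}.$$
Since $\sigma_k(t)\ge e^{-Ct}\sigma_k(0)$, a sufficiently small $\epsilon$ gives (4).

**Claim 3:** *Suppose $\mathcal G(t)$ is uniformly strongly connected. The states in $\mathcal F$ for which $\|X(t)e\|$ decays exponentially for some unit vector $e$ form a null set.*

Fix a small $\delta>0$. Cover these states by countably many classes, each specified by an integer $t_0$, a unit vector $e_0$ and a probability vector $\psi_0$. After normalization to $\mu(t_0)=1$, the members of a class satisfy
$$\int_{t_0}^\infty\|Xe\|\,dt\le\delta,\quad \|X(t_0)e\|\le\delta,\quad \|e-e_0\|\le\delta,\quad \|\psi(t_0)-\psi_0\|\le\delta.$$

Take two distinct solutions $X,X'$ in one class, and let primes mark quantities belonging to $X'$. Put $\Delta=X'-X$, $\Delta_i=x_i'-x_i$ and $Q=\sum_i\psi_i\|\Delta_i\|$. Since $\Delta_i$ is orthogonal to $x_i+x_i'$, for almost all $t$ we have
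$$\tfrac{d}{dt}\|\Delta_i\|\le\sum_ja_{ij}\|\Delta_j\|-\tfrac12(\lambda_i+\lambda_i')\|\Delta_i\|.$$
By Claim 1, $|\lambda_i-\lambda_i'|\le C\|\Delta\|\le CQ/\mu$. The equation for $\psi$ then gives $\dot Q\le CQ^2/\mu$. Using Claim 1 again, and then $Q\le2\mu$, we obtain
$$\frac1{Q(t_0)}\le\frac1{Q(t)}+C\int_{t_0}^t\frac{ds}{\mu(s)}\le\frac1{Q(t)}+\frac C{\mu(t)}\le\frac C{Q(t)}.$$
Hence $Q(t)\le C\|\Delta(t_0)\|$ for all $t\ge t_0$.

The function $\psi^TX'e'=\psi^T\Delta e'$ tends to zero. Its derivative is $\psi^T(M'-M)X'e'$, whose modulus is at most $CQ\|X'e'\|$. Integrating from $t_0$ to $\infty$, and replacing $\psi(t_0)$ and $e'$ by $\psi_0$ and $e_0$, gives
$$|\psi_0^T\Delta(t_0)e_0|\le C\delta\|\Delta(t_0)\|, \tag{6}$$
where $C$ is independent of $\delta$ and of the class.

Now let $\Xi$ be the tangent vector at $X(t_0)$ with components $(I-x_ix_i^T)e_0$. It has norm at most $\sqrt n$, and $\psi_0^T\Xi e_0\ge1-4\delta^2$. For small $\delta$, (6) therefore excludes an open cone of directions at every point in the closure of the set of states of the class at time $t_0$. This closure has no Lebesgue density point, so it is null. The flow is a diffeomorphism, and the claim follows.

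We can now finish the proof. All singular values are at most $\sqrt n$. If $d\le3$, every exponent in (4) is nonpositive, so the left-hand side is bounded below by a positive constant. Hence $\mathcal F$ is null, which proves (ii).

If $d\ge4$, (4) forces $\sigma_d(t)\to0$. Let $e(t)$ be a unit right singular vector for $\sigma_d(t)$. The normalizations of the vectors $x_i+2\sigma_de(t)$ form a point of $\mathcal H$, so $\operatorname{dist}(x(t),\mathcal H)\to0$.

Suppose, in any dimension, that a periodic solution outside $\mathcal A$ were exponentially stable up to rotations. By what we have shown, $\mathcal O$ would meet the closure of $\mathcal H$. Some point of $\mathcal H$ would then be attracted to $\mathcal O$, contrary to the hemisphere theorem. This proves (i).

Finally, let $d=4$. Then (4) shows that $\sigma_4/\sigma_3$ decays exponentially. We have $\|X(t+1)e(t)\|\le C\sigma_4(t)$ and $\sigma_3(t+1)\ge c\sigma_3(t)$. So the sine of the angle between $e(t)$ and $e(t+1)$ is at most $C\sigma_4(t)/\sigma_3(t)$. With suitable signs, $e(t)$ converges exponentially along the integers to a unit vector $e$, and $\|X(t)e\|$ decays exponentially. Claim 3 gives (iii). ∎

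## 4 The courier method

With one more agent the situation is reversed, whatever the gains are.

**Theorem 3.** *Suppose $d\ge2$ and $n\ge d+2$, and let the $f_{ij}$'s be any Lipschitz gains that are positive on $(0,2]$. For almost every $x^*\notin\mathcal H$ there is a periodic, uniformly strongly connected graph $\mathcal G(t)$, with exactly one active edge at each time, such that the following hold.*

*(i) The solution from $x^*$ is periodic and exponentially stable up to rotations. Along it, $n-1$ of the agents are at rest.*

*(ii) A neighborhood $U$ of $\mathcal O$ is a trap.*

*(iii) Every solution of (2) whose projection starts in $U$ converges exponentially to the origin.*

The proof relies on three propositions and is completed in Section 4.3.

For a gain $f$, write $h(\theta)=f(2\sin\frac\theta2)\sin\theta$. This is the speed of an agent that follows a single neighbor at angle $\theta$. Let $h_{ij}$ correspond to $f_{ij}$, and let $\theta_{ij}$ be the angle between $x_i^*$ and $x_j^*$. We prove the theorem for every $x^*\notin\mathcal H$ that satisfies two conditions:

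- **(G1)** any $d$ of the $x_i^*$'s are linearly independent;
- **(G2)** all the functions $h_{kl}$ are differentiable at all the points $\pi-\theta_{ij}$, $i\ne j$.

Both hold almost everywhere, the second because the $h_{kl}$'s are Lipschitz.

By Carathéodory's theorem and (G1), the origin is a combination of exactly $d+1$ of the $x_i^*$'s with positive coefficients. These vectors *positively span* $\mathbb R^d$, meaning that every vector is a nonnegative combination of them. Since $n\ge d+2$, we may number the agents so that agent $n$ is not among them.

We call agent $n$ the *courier* and denote its state by $y$. The other $m=n-1$ agents are the *anchors*, with positions $p_i=x_i^*$. Let $\mathcal T_i=p_i^\perp$, which is the tangent space at both $p_i$ and $-p_i$, and put
$$\mathcal T=\mathcal T_1\times\dots\times\mathcal T_m,\qquad \mathcal R=\{(\Omega p_1,\dots,\Omega p_m):\Omega^T=-\Omega\}.$$
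First variations of the anchors are denoted by $q\in\mathcal T$, and those of the courier by $u$.

### 4.1 Steering the courier

Let $\varphi^t(y,p)$ be the state of an agent that starts at $y$ and follows, with gain $f$, an agent at rest at $p$. It moves along a meridian $\cos\theta\,p+\sin\theta\,\xi$, where $\xi\perp p$ is a fixed unit vector and $\dot\theta=-h(\theta)$.

**Proposition 4.** *The map $(t,y,p)\mapsto\varphi^t(y,p)$ is $C^1$ for all real $t$. Let $u(t)$ and $q$ be first variations of the follower and of $p$.*

*(a) Suppose $y\ne\pm p$. Then $D_y\varphi^t$ scales the component along the meridian by $h(\theta(t))/h(\theta(0))$, and the components orthogonal to it by $\sin\theta(t)/\sin\theta(0)$. The first variation of $\theta(t)$ is a constant multiple of $h(\theta(t))$. Furthermore, $u(t)\to q$ as $t\to\infty$.*

*(b) Suppose $y=-p$. Then $u(t)+q=e^{f(2)t}(u(0)+q)$.*

*Proof:* Away from the poles $\pm p$, we have $\int_{\theta(t)}^{\theta(0)}ds/h(s)=t$. Since $h$ is continuous and positive there, $\theta(t)$ is $C^1$ in $\theta(0)$, with derivative $h(\theta(t))/h(\theta(0))$. This gives the two factors and the statement about the variation of $\theta$.

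The logarithms of the factors are $-\int_0^th'(\theta)\,ds$ and $-\int_0^tf(2\sin\frac\theta2)\cos\theta\,ds$. Since $f$ is Lipschitz,
$$h'(\theta)=f(2\sin\tfrac\theta2)\cos\theta+O(\sin\theta)$$
almost everywhere. Both factors therefore tend to $e^{-f(0)t}$ as $y\to p$, and to $e^{f(2)t}$ as $y\to-p$, locally uniformly in $t$. So $D_y\varphi^t$ extends continuously to the poles, and $\varphi$ is $C^1$ in $(t,y)$. The identity $\varphi^t(Ry,Rp)=R\varphi^t(y,p)$ for rotations $R$ gives joint $C^1$ dependence on $p$.

Choose a skew-symmetric $\Omega$ with $\Omega p=q$. The same identity gives
$$u(t)=\Omega\varphi^t(y,p)+D_y\varphi^t\,\big(u(0)-\Omega y\big).$$
For $y=-p$ this is (b). For $y\ne\pm p$, we have $\varphi^t\to p$ and both factors tend to zero, so $u(t)\to q$. ∎

A *schedule* is a finite list of edges with positive durations, activated one at a time. A *route* is a schedule that uses only edges $(n,j)$. It moves the courier and leaves the anchors at $p_1,\dots,p_m$. The derivative of its flow has the form
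$$(q,u)\mapsto(q,Lu+Sq),$$
where $L$ is invertible. We call $L$ the *transport* of the route.

**Proposition 5.** *(a) Any point of the sphere can be joined to any other by a route. If both endpoints tend to a common point, the routes can be chosen so that their derivatives tend to the identity.*

*(b) For every $y$ and $j$, there are routes from $y$ to $p_j$ whose derivatives tend to $(q,u)\mapsto(q,q_j)$.*

*Proof:* Part (a) is the classical positive spanning argument for local controllability. Let $\Gamma(\tau,y)$ be the result of following the anchors $1,\dots,m$ for times $\tau_1,\dots,\tau_m$. This map is $C^1$. For any $y_0$, the columns of $F=D_\tau\Gamma(0,y_0)$ are positive multiples of the vectors $(I-y_0y_0^T)p_j$, so they positively span the tangent space. Hence $F$ is onto, and its kernel contains a vector with positive entries.

Near $\tau=0$, the set $\{\tau:\Gamma(\tau,y_0)=y_0\}$ is a $C^1$ manifold tangent to $\ker F$. It therefore contains arbitrarily small vectors $\tau^*$ with positive entries, at which $D_\tau\Gamma$ is onto. By the implicit function theorem, $\Gamma(\tau,y)=y'$ has a solution near $\tau^*$ whenever $y$ and $y'$ are close enough to $y_0$. This proves the local statement. Mutual reachability thus has open equivalence classes, and the global statement follows because the sphere is connected.

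For (b), take a route to a point other than $\pm p_j$, follow anchor $j$ for a long time, and finish with a short route to $p_j$. The limit is given by Proposition 4(a) and part (a). ∎

We refer to the routes in (b) as *resets* at $p_j$.

### 4.2 Readings at the antipodes

Consider a route from some $p_j$ to $-p_i$, and start it with $u=q_j$. The linear map
$$E:\mathcal T\to\mathcal T_i,\qquad Eq=(Lq_j+Sq)+q_i,$$
is called a *reading at $i$*. It measures, to first order, how far the courier ends from the antipode of the displaced anchor $i$. By rotational symmetry, all readings vanish on $\mathcal R$.

Let $\mathcal C_i$ be the closure of the set of positive multiples of readings at $i$. The next proposition is the key step.

**Proposition 6.** *Suppose $q\in\mathcal T\setminus\mathcal R$. Then $\{Eq:E\in\mathcal C_i\}=\mathcal T_i$ for every $i$.*

*Proof:* Write $W_i=\{Eq:E\in\mathcal C_i\}$. This set is closed under multiplication by nonnegative numbers. Claim 1 below moves readings between antipodes. For $d\ge3$, Claim 2 finds a reading that detects $q$, and Claim 3 turns it in any direction. Claim 4 treats the circle.

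**Claim 1:** *If $L$ is the transport of a route from $-p_j$ to $-p_i$, then $L\mathcal C_j\subset\mathcal C_i$.*

Take a route with reading $E$ at $j$. Let the courier follow anchor $j$ for time $t$, which leaves it at $-p_j$, and then take the given route. By Proposition 4(b), the resulting reading at $i$ is $e^{f_{nj}(2)t}LE$ plus a term independent of $t$. Divide by the exponential and let $t\to\infty$.

Since transports are invertible, it now suffices to prove $W_i=\mathcal T_i$ for one $i$.

**Claim 2:** *Some reading does not vanish at $q$.*

Suppose they all do. Consider routes that start at some $p_j$ with $u=q_j$ and end at $y$. The final value of $u$ depends only on $y$. Indeed, two such routes can be extended by a common route to $-p_1$, where both give $u=-q_1$, and the transport of the extension is invertible. Call this value $\eta(y)$. Then $\eta(\pm p_j)=\pm q_j$ for all $j$.

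Fix $i\ne j$ and put $\vartheta=\theta_{ij}\in(0,\pi)$. Parametrize the great circle through $p_i$ and $p_j$ by arc length as $c(s)$, with $c(0)=p_i$ and $c(\vartheta)=p_j$. Let $b(s)=\eta(c(s))^Tc'(s)$. Then
$$b(0)=b(\pi)=:b_0,\qquad b(\vartheta)=b(\vartheta+\pi)=:b_1.$$

On either open half circle between $-p_i$ and $p_i$, the variation of the angle between the courier and anchor $i$ is $\pm(b(s)-b_0)$. Applying Proposition 4(a) to the edge $(n,i)$, we get constants $\beta_\pm$ such that
$$b(s)-b_0=\begin{cases}\beta_+h_{ni}(s),&0<s<\pi,\\ \beta_-h_{ni}(2\pi-s),&\pi<s<2\pi.\end{cases}$$
Evaluation at $\vartheta$ and $\vartheta+\pi$ shows that both constants have the sign of $b_1-b_0$. The left and right derivatives of $b$ at $\pi$ are $-\beta_+f_{ni}(2)$ and $\beta_-f_{ni}(2)$.

The same argument for the edge $(n,j)$ shows that $b(s)-b_1$ is a constant multiple of $h_{nj}(s-\vartheta)$ on $(\vartheta,\vartheta+\pi)$. By (G2), $b$ is differentiable at $\pi$. Hence $\beta_++\beta_-=0$, which forces $b_1=b_0$.

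But $b_1-b_0$ is the first variation of $\theta_{ij}$. So $q_i^Tp_j+p_i^Tq_j=0$ for all $i,j$. Since the anchors span $\mathbb R^d$, every linear relation among the $p_i$'s then also holds among the $q_i$'s. Thus $\Omega p_i=q_i$ defines a linear map, and it is skew-symmetric. This contradicts $q\notin\mathcal R$.

**Claim 3:** *If $d\ge3$ and $W_i$ contains a nonzero vector, then $W_i=\mathcal T_i$.*

Fix a route from $p_i$ to $-p_i$, with transport $L_0$. For a unit vector $\xi\in\mathcal T_i$, form a route from $-p_i$ to $p_i$ in three steps:

1. Take a short route to $-\cos\epsilon\,p_i+\sin\epsilon\,\xi$.
2. Follow anchor $i$ until the angle to it is $\epsilon$.
3. Take a short route to $p_i$.

In step 2, the directions orthogonal to the meridian are scaled by $1$. The meridian direction turns from nearly $-\xi$ to nearly $\xi$, and is scaled by $h_{ni}(\epsilon)/h_{ni}(\pi-\epsilon)$. As $\epsilon\to0$, the transport therefore tends to
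$$N_\xi=I-(1+\kappa)\xi\xi^T,\qquad \kappa=f_{ni}(0)/f_{ni}(2)\ge0.$$
By Claim 1 and the closedness of $\mathcal C_i$, we have $L_0N_\xi W_i\subset W_i$.

Let $0\ne\zeta\in W_i$. Since $\dim\mathcal T_i\ge2$, the vectors $N_\xi\zeta$ fill the sphere that has the segment $[-\kappa\zeta,\zeta]$ as a diameter. Their positive multiples include every $\zeta'\in\mathcal T_i$ with $\zeta^T\zeta'>0$. Hence
$$L_0\{\zeta'\in\mathcal T_i:\zeta^T\zeta'>0\}\subset W_i. \tag{7}$$
So $W_i$ contains an open half-space. Applying (7) to all vectors in that half-space shows that $W_i$ misses at most one ray. A third application gives $W_i=\mathcal T_i$.

**Claim 4:** *The proposition holds for $d=2$.*

Let $\bar q_i$ and $\bar u$ be the counterclockwise angular components of the variations. A reading at $i$, viewed as a tangent vector at $-p_i$, has angular component $\bar u-\bar q_i$. Transports preserve the sign of this component. By Claim 1, it suffices to find one negative and one positive reading, at any anchors. Since $q$ can be replaced by $-q$, we need only find a negative one.

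Suppose there is none. Let $\bar q_i$ be maximal, and let $p_i,p_j,p_l$ positively span the plane, with $\bar q_j\le\bar q_l$. Such a triple exists by (G1) and Carathéodory's theorem for cones. The point $-p_i$ lies inside the shorter arc from $p_j$ to $p_l$. Start at $p_j$ and follow anchor $l$ until $-p_i$ is reached. By Proposition 4(a), there is $\rho>0$ such that
$$\bar q_i\le\bar u=\bar q_l+\rho(\bar q_j-\bar q_l)\le\bar q_l\le\bar q_i.$$
So all three values are maximal. Every other anchor forms a positively spanning triple with two of these three, and the same argument shows that its value is maximal too. Thus all the $\bar q_k$'s are equal and $q\in\mathcal R$, a contradiction. ∎

### 4.3 The stabilizing schedule

*Proof of Theorem 3:* Let $\hat x=(p_1,\dots,p_m,p_1)$, and call a schedule a *loop* if it takes $\hat x$ to itself. Call a linear map $B$ of $\mathcal T$ *attainable* if
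$$\hat B(q,u)=\big(Bq,(Bq)_1\big)$$
is a limit of derivatives of loops at $\hat x$. Products and limits of attainable maps are attainable.

For $E\in\mathcal C_i$, let $B_{i,E}$ be the map that adds $Eq$ to $q_i$ and leaves the other components unchanged. We show that it is attainable. Let $E_0$ be the reading of a route from $p_j$ to $-p_i$, and consider the following loop:

1. Reset at $p_j$.
2. Take the route to $-p_i$.
3. Let anchor $i$ follow the courier for time $t$.
4. Reset at $p_1$.

Step 3 does not change the unperturbed state, since the two agents are antipodal. By Proposition 4(b), it adds $s(u+q_i)$ to $q_i$, where $s=e^{f_{in}(2)t}-1$ can be any positive number. Passing to the limit in the two resets shows that $B_{i,sE_0}$ is attainable. A further limit covers all $E\in\mathcal C_i$.

Let $\mathcal S$ be the set of finite products of the maps $B_{i,E}$. Its elements are attainable and fix $\mathcal R$ pointwise. Every $q\in\mathcal T$ is mapped into $\mathcal R$ by some element of $\mathcal S$. Indeed, as long as the current vector is outside $\mathcal R$, Proposition 6 allows us to set any one of its components to zero, and at most $m$ such steps are needed.

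We pass from one vector to all vectors by reducing the rank, as is done for synchronizing automata (Černý 1964). Choose $B\in\mathcal S$ of minimal rank. Its range contains $\mathcal R$. Suppose the range also contains some $q\notin\mathcal R$, and choose $B'\in\mathcal S$ with $B'q=q'\in\mathcal R$. Then $q-q'$ is a nonzero vector in both the range of $B$ and the kernel of $B'$. So $B'B$ has smaller rank than $B$, which is impossible. Hence $B\mathcal T=\mathcal R$.

One period of $\mathcal G(t)$ now consists of three parts.

- In the first part, the courier travels from $x_n^*$ to each antipode $-p_i$ in turn. There the edges $(n,i)$ and $(i,n)$ are activated, one after the other. The courier then goes to $p_1$.
- The second part is a loop whose derivative is close to $\hat B$.
- The third part is a route back to $x_n^*$.

There are finitely many switches per period, and the union graph is a bidirectional star. So the graph has a positive dwell time and is uniformly strongly connected. The period map $\Psi$ is $C^1$, commutes with rotations, and fixes $x^*$. The anchors are at rest along the solution from $x^*$.

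Let $D_1$ and $D_3$ be the derivatives of the first and third parts. The range of $\hat B$ consists of infinitesimal rotations of $\hat x$, so the range of $D_3\hat BD_1$ is tangent to $\mathcal O$. We can therefore choose the loop so that the component of $D\Psi(x^*)$ normal to $\mathcal O$ has norm at most $1/4$.

For $x$ near $\mathcal O$, rotate so that the nearest point of $\mathcal O$ is $x^*$, and expand $\Psi$ to first order. For small $r>0$ this gives
$$\operatorname{dist}(\Psi(x),\mathcal O)\le\tfrac12\operatorname{dist}(x,\mathcal O)\quad\text{on } U=\{x:\operatorname{dist}(x,\mathcal O)<r\}. \tag{8}$$
This proves (i).

By (8) and Grönwall's inequality, the anchors of a solution from $U$ always stay within a constant multiple of $r$ of a rotated copy of $(p_1,\dots,p_m)$. Positive spanning is an open condition, so (ii) holds for small $r$.

For (iii), consider the matrix $\Phi$ of Proposition 1 along the periodic solution. Every edge of the star is active for some time at distance $2$, where its gain is positive. By Proposition 1(b), all entries of $\Phi$ over two periods are positive. The states are not all equal, so by (3) every row sum exceeds $1$.

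After decreasing $r$, these row sums are at least some $1+\gamma>1$ for all solutions from $U$. By Proposition 1(a), $\min_iw_i$ grows by this factor every two periods. By (3), it never decreases. Hence $\max_i\|z_i\|$ tends to zero exponentially. ∎

Only graphs with a single edge were used. Parts (i) and (ii) thus also apply to any protocol that reduces to (1) on such graphs, regardless of how it combines several neighbors.

Combining the two theorems gives the exact number of agents that the class can handle.

**Corollary 7.** *(a) For every $d\ge2$, there are gains that admit no trap under any uniformly quasi-strongly connected graph if and only if $n\le d+1$.*

*(b) For $d\in\{2,3\}$, there are gains that give almost global consensus under every uniformly quasi-strongly connected graph if and only if $n\le d+1$. The same holds for $d=4$ with uniformly strongly connected graphs.*

*Proof:* For $n\le d+1$, apply Theorem 2. For $n\ge d+2$, the complement of $\mathcal H$ has positive measure, so Theorem 3 applies. ∎

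The trap in Theorem 3 may be small. For many agents with a common gain, however, failure can be made the typical outcome.

**Corollary 8.** *Suppose all the gains equal one function $f$. There is $c=c(f,d)>0$ such that, for every $n\ge d+2$, there is a periodic, uniformly strongly connected graph under which the initial states that reach consensus have measure at most $e^{-cn}$.*

*Proof:* Apply Theorem 3 to $d+2$ agents, and let $\nu>0$ be the measure of $U$. Form $k=\lfloor n/(d+2)\rfloor$ disjoint groups and run the schedule in each. After every period, activate the complete graph on all $n$ agents for a time so short that the state of each group moves by less than $r/2$.

By (8), a group that starts in $U$ is in $U$ at the start of every period, whatever the other agents do. Consensus thus requires that no group starts in $U$. This event has measure $(1-\nu)^k$. ∎

## 5 Conclusions

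For $n\ge d+2$, the hemisphere theorem cannot be extended by any choice of gains in (1). Up to a null set, a configuration either lies in an open hemisphere and synchronizes under every uniformly quasi-strongly connected graph, or it can be stabilized away from consensus by a periodic, uniformly strongly connected graph. A guarantee for all such graphs therefore requires a protocol outside this class, such as one with communicated auxiliary variables (Sarlette and Sepulchre 2009a). For $n\le d+1$ and constant gains, the proposal to show that the lifted origin attracts a null set succeeds on $\mathbb S^1$ and $\mathbb S^2$, and on $\mathbb S^3$ under uniform strong connectivity.

Some cases are not settled here. For $n=d+1$ and $d\ge5$, we have excluded traps but have not proved almost global consensus. The same is true for $d=4$ under quasi-strong connectivity alone. Theorem 3 uses directed switching chosen after the gains. It does not address fixed graphs, undirected graphs, or gains tuned to known values of $T$ and $\tau_D$.

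## References

Černý, J. (1964). Poznámka k homogénnym experimentom s konečnými automatmi. *Matematicko-fyzikálny časopis* 14.

Criscitiello, C., Rebjock, Q., McRae, A. D. and Boumal, N. (2024). Synchronization on circles and spheres with nonlinear interactions. arXiv:2405.18273.

Markdahl, J. (2018). A geometric obstruction to almost global synchronization on Riemannian manifolds. arXiv:1808.00862.

Markdahl, J., Thunberg, J. and Gonçalves, J. (2018). Almost global consensus on the $n$-sphere. *IEEE Transactions on Automatic Control* 63. arXiv:1609.04885.

Moreau, L. (2004). Stability of continuous-time distributed consensus algorithms. *43rd IEEE Conference on Decision and Control*.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Rantzer, A. (2001). A dual to Lyapunov's stability theorem. *Systems & Control Letters* 42.

Sarlette, A. and Sepulchre, R. (2009a). Consensus optimization on manifolds. *SIAM Journal on Control and Optimization* 48. arXiv:0811.4275.

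Sarlette, A. and Sepulchre, R. (2009b). Synchronization on the circle. arXiv:0901.2408.

Sidorenko, G. and Thunberg, J. (2026a). A necessary and sufficient condition for discrete-time consensus on star boundaries. arXiv:2602.03508.

Sidorenko, G. and Thunberg, J. (2026b). Attracting rotations obstruct almost-global consensus on spheres over strongly connected graphs. arXiv:2610.28341.

Thunberg, J., Markdahl, J., Bernard, F. and Goncalves, J. (2018). A lifting method for analyzing distributed synchronization on the unit sphere. *Automatica* 96. arXiv:1805.02528.

Tron, R., Afsari, B. and Vidal, R. (2012). Intrinsic consensus on SO(3) with almost-global convergence. *51st IEEE Conference on Decision and Control*.
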